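# Minimax Rates for Density-based and Hierarchical Causal Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal clustering looks for subgroups in the distribution of the vector of counterfactual regression functions, which is never observed. Kim, Kim, Wasserman and Kennedy (2024) bounded the Hausdorff error of plug-in level-set clusters by a quantity linear in the regression error, and left the construction of more efficient estimators open. We determine the minimax rate of this problem with black-box nuisance estimates, jointly in the sample size, the bandwidth and the two nuisance errors. The result covers every Lipschitz kernel. It is sharp up to constants when the kernel is smooth or the bandwidth shrinks polynomially, and up to $\sqrt{\log n}$ otherwise. The irreducible cost of regression error is an explicit modulus of local affine approximation of the kernel. Under an $L_r$ guarantee, this cost is of smaller order than the plug-in bias exactly when $r>1$. Our estimator attains the rate without knowing the nuisance errors. We also find the minimax rate for the level sets and cluster tree of the unsmoothed density, and remove the sup-norm requirement from robust hierarchical causal clustering.

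## 1 Introduction

### 1.1 Subgroups of Treatment Response

A treatment that helps on average may harm part of a population, and the relevant subgroups are rarely known in advance. With $q$ treatments, a unit with covariates $X$ has the response profile $\mu(X)=(\mathbb E[Y^1\mid X],\dots,\mathbb E[Y^q\mid X])$. Causal clustering, introduced for k-means in [7], defines subgroups as clusters of the law of $\mu(X)$. The profiles must be replaced by estimates $\hat\mu(X)$, and the statistical question is what this replacement costs.

Kim, Kim, Wasserman and Kennedy [8] studied this question for hierarchical and density-based methods. Their Theorem 4.1 concerns a stable level set $L_{h,t}$ of the density of $\mu(X)$, smoothed at bandwidth $h$. It bounds the Hausdorff error of the plug-in estimator, with probability $1-\delta$, by a multiple of

$$
\sqrt{\frac{\log(1/(h\delta))}{nh^q}}+\frac1{h^{q+1}}\min\Big\{\|\hat\mu-\mu\|_1+\sqrt{\frac{\log(2/\delta)}n},\;h\Big\}.\tag{1}
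$$

They give no lower bound, and list more efficient estimation as future work.

### 1.2 Causal Clustering beyond the Plug-in Estimator

Bias corrections exist for related targets, including the k-means risk [7] and the distribution function of a scalar conditional treatment effect [11, 12]. Ohnishi and Li [13] prove second-order bias bounds over fixed classes of smooth and quantization losses of $\mu(X)$. Their bound covers the one-step estimator for a fixed bandwidth and a $C^2$ kernel, so we do not claim that special case of our upper bound. For directly observed points, optimal cluster tree rates are given in [15]. We know of no lower bound for density-based causal clustering.

We work in the structure-agnostic model of [1], where only the errors of the nuisance estimates are constrained. Suppose that $\|\hat\mu-\mu\|_r\le\varepsilon$. Let $\sigma$ be the first term of (1), let $\rho=\varepsilon/h^{1+q/r}$, and let $\zeta\le1$ be a rescaled propensity error. Theorems 3.2 and 3.3 show that the optimal replacement for (1) is

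$$
R=\sigma+\min\{\rho,\sigma/h\}+\rho\zeta+\Omega(\rho),\tag{2}
$$

up to the logarithmic factor mentioned in the abstract. The function $\Omega$ is determined by the kernel and $r$. For $r=2$, it is of order $\rho^2$ for smooth kernels and $\rho^{4/3}$ for the Epanechnikov kernel. Theorem 4.1 gives the corresponding result without smoothing.

Several of our tools have earlier sources. Hiding perturbations in fine partitions of the covariate space follows [14, 1, 5]. The duality between polynomial approximation and moment matching is used as in [10]. Comparing local polynomial fits across scales is classical [3], and our clipping rule is a variant of Lepski's method [9].

## 2 Framework

We observe $n\ge2$ independent copies of $Z=(Y,A,X)\sim\mathbb P$, with $A\in\{1,\dots,q\}$ and $q\ge2$. As in [8], we assume consistency, no unmeasured confounding and positivity. Thus $\mu_a(X)=\mathbb E[Y\mid X,A=a]$. Let $\pi_a(X)=\mathbb P(A=a\mid X)$.

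**Assumption A1.** The estimates $\hat\mu,\hat\pi$ come from an independent sample, on which we condition.

**Assumption A2.** $Y,\hat\mu_a\in[0,1]$ and $\pi_a,\hat\pi_a\in[c_0,1]$, where $c_0>0$.

**Assumption A3.** $\mu(X)$ has a Lebesgue density $p\le M$.

**Assumption A4.** $\|\hat\mu-\mu\|_r\le\varepsilon$ and $\|\hat\pi-\pi\|_{r'}\le\xi$, where $1\le r<\infty$ and $1/r+1/r'\le1$.

The constant estimate $\hat\pi_a=1/q$ is allowed. Nothing is assumed about the smoothness of $\mu$ or $\pi$, and $\hat\mu(X)$ need not have a density.

**Notation.** We write $|\cdot|$ for Euclidean length, $\|f\|_r$ for the $L_r(\mathbb P)$ norm of $|f|$, $\mathbb B(v,s)$ for an open ball, and $H$ for Hausdorff distance. Throughout, $k=\min(r,2)$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $q,r,r',M,c_0$, the kernel, and $\beta$ where it appears. To *clip* a number to an interval is to replace it by the nearest point of that interval.

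## 3 Density-based Causal Clustering

We keep the kernel class and the target of [8].

**Assumption A5.** $K\ge0$ is Lipschitz on $\mathbb R^q$, vanishes outside $\mathbb B(0,1)$, and integrates to one.

Let $p_h(w)=\int K(u)p(w+hu)\,du$ and $L_{h,t}=\{p_h>t\}$. The clusters at level $t$ are the connected components of $L_{h,t}$.

**Definition 3.1** (Stability [8]). A level set $\{g>t\}$ is *$(S,a_0)$-stable* if $H(\{g>t-x\},\{g>t+x\})\le Sx$ for $0<x<a_0$.

Regression errors with conditional mean zero can be invisible in the data. They affect $p_h$ only through the failure of $K$ to be affine, which we measure as follows.

**Definition 3.2** (Affine modulus). For a ball $B$, let $\mathcal E(B)=\inf_{\ell\text{ affine}}\int_B|K-\ell|$. A *packing* $\mathcal B$ is a finite family of disjoint balls $B_j$, with radii $s_j\le1$, each meeting $\mathbb B(0,1)$. Put $\mathcal E(\mathcal B)=\sum_j\mathcal E(B_j)$ and $m(\mathcal B)=\sum_js_j^{q+r}$. Define

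$$
\Omega(\rho)=\sup_{\mathcal B}\mathcal E(\mathcal B)\min\Big\{1,\frac{\rho^r}{m(\mathcal B)}\Big\},\qquad
\Psi(\lambda)=\sup_{\mathcal B}\{\mathcal E(\mathcal B)-\lambda m(\mathcal B)\}_+.
$$

**Proposition 3.1.** *Under A5, for $0<\rho\le1$:*

1. *$\rho^k\lesssim\Omega(\rho)\lesssim\rho$.*
2. *If $\nabla K$ is Lipschitz on $\mathbb R^q$, then $\Omega(\rho)\asymp\rho^k$.*
3. *If $r>1$, then $\Omega(\rho)=o(\rho)$ as $\rho\to0$.*
4. *If $K(u)\propto(1-|u|^2)_+$, then $\Omega(\rho)\asymp\rho^{2r/(r+1)}$.*

All proofs are in the Appendix. For $h,\delta\in(0,1/2]$, put

$$
\sigma=\sqrt{\frac{\log(1/(h\delta))}{nh^q}},\quad
\bar\sigma=\sqrt{\frac{\log(n/(h\delta))}{nh^q}},\quad
\rho=\frac{\varepsilon}{h^{1+q/r}},\quad
\zeta=\min\Big\{1,\frac{\xi}{h^{q/r'}}\Big\}.
$$

Define $R$ by (2), and define $\bar R$ by replacing $\sigma/h$ in (2) with $\bar\sigma/h$. We always have $\bar R\lesssim R\sqrt{\log n}$. If $h$ is at most a fixed negative power of $n$, then $\bar R\asymp R$.

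Our estimator uses the doubly robust pseudo-outcomes

$$
\hat\varphi_a(Z)=\hat\mu_a(X)+\frac{\mathbf 1(A=a)}{\hat\pi_a(X)}\{Y-\hat\mu_a(X)\}.
$$

Given affine functions $\ell_v:\mathbb R^q\to\mathbb R$ indexed by $v\in\mathbb R^q$, consider

$$
\frac1{nh^q}\sum_{i=1}^n\ell_{(\hat\mu(X_i)-w)/h}\Big(\frac{\hat\varphi(Z_i)-w}h\Big).\tag{3}
$$

The constant functions $\ell_v\equiv K(v)$ give the plug-in estimator $\hat p^{\rm pl}(w)$ of [8]. The tangent planes of $K$ give the one-step estimator $\hat p^{\rm os}(w)$.

For a rough kernel, we instead fit a plane at a scale chosen separately at each $v$. Let $r>1$ and $\lambda\ge1$, and let $P_{v,s}$ be the least-squares affine fit to $K$ on $\mathbb B(v,s)$. Let $s(v)$ be the largest $s\in2^{\mathbb Z}$ with

$$
\mathcal E(\mathbb B(v,s))>2\lambda s^{q+r},
$$

and set $s(v)=0$ if there is none. Take $\ell_v=P_{v,s(v)}$, where $P_{v,0}$ is the limit along dyadic $s\to0$. Lemma A.1 shows that this limit exists. Let $\hat p_\lambda(w)$ be (3) for this family, evaluated at the point of $(h/n)\mathbb Z^q$ nearest to $w$.

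With $C_1$ a sufficiently large constant, the final estimator $\hat p(w)$ is defined as follows.

- If $\nabla K$ is Lipschitz, clip $\hat p^{\rm pl}(w)$ to the interval $\hat p^{\rm os}(w)\pm C_1\sigma/h$.
- Otherwise, if $r>1$, clip $\hat p^{\rm pl}(w)$ successively to $\hat p_\lambda(w)\pm\tau_\lambda$ for $\lambda=2^J,2^{J-1},\dots,1$. Here $J=\lceil r\log_2n\rceil$ and $\tau_\lambda=C_1\{\Psi(\lambda)+\bar\sigma/h\}$.
- Otherwise, keep $\hat p^{\rm pl}(w)$.

None of these steps uses $\varepsilon$ or $\xi$.

**Theorem 3.2** (Upper bound). *Assume A1–A5 and $\sigma,\rho\le1$. With probability at least $1-\delta$,*

$$
\|\hat p-p_h\|_\infty\le\Delta:=C\min\big\{\bar R,\;\sigma+h^{-q-1}\|\hat\mu-\mu\|_1\big\}.
$$

*On the same event,*

$$
H(\{\hat p>t\},L_{h,t})\le S\Delta
$$

*for every $t$ such that $L_{h,t}$ is $(S,a_0)$-stable with $a_0>\Delta$. If $\nabla K$ is Lipschitz, $\bar R$ can be replaced by $R$.*

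The bound $\Delta$ is never of larger order than (1), and it can be polynomially smaller. For example, take a smooth kernel, $q=r=r'=2$, $h=n^{-1/8}$, and nuisance errors of order $n^{-3/8}$. Then (1) does not tend to zero and the worst-case plug-in bias is of order $\rho=n^{-1/8}$, while $R\asymp n^{-1/4}\sqrt{\log n}$.

The next theorem shows that all four terms of $R$ are necessary.

**Theorem 3.3** (Lower bound). *Assume A5. Let $M$ be large enough in terms of $q$, let $c_0\le1/(2q)$, and set $\delta=1/4$. There are constants $c,h_0,S_0>0$ and functions $\hat\mu,\hat\pi$ such that the following hold whenever $h\le h_0$ and $\sigma,\rho\le1$.*

1. *For every estimator $\tilde p$, there is a law satisfying A1–A4 under which $\|\tilde p-p_h\|_\infty\ge cR$ with probability at least $1/4$.*
2. *Let $S=S_0h$, or, if $\nabla K$ is Lipschitz, let $S$ be any number in $[S_0h,1/2]$. There is a level $t$ with the following property. For every set estimator $\tilde L$, there is a law satisfying A1–A4, with $L_{h,t}$ being $(S,1/16)$-stable, under which $H(\tilde L,L_{h,t})\ge cSR$ with probability at least $1/4$.*

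For $r=1$ we have $R\asymp\sigma+\varepsilon/h^{q+1}$. So the $L_1$ term in (1) is unavoidable when only an $L_1$ guarantee is available, whereas the term $h^{-q-1}n^{-1/2}$ can be deleted. For every $r>1$ and every Lipschitz kernel, the plug-in estimator is suboptimal once $\rho\to0$, $\zeta\to0$ and $\sigma/h=o(\rho)$.

## 4 Hierarchical Causal Clustering

As $t$ varies, the components of $\{g>t\}$ form the cluster tree of $g$. The *merge height* of two points is the supremum of the levels at which they share a component. The *merge distortion* between two trees is the largest difference between their merge heights [4].

For the trees of $g$ and $g'$, the merge distortion equals $\|g-g'\|_\infty$; compare [4, 6]. One inequality follows from the nesting of level sets. The other holds because the merge height of $w$ with itself is $g(w)$. Theorems 3.2 and 3.3 therefore also give the minimax rate for the whole cluster tree of $p_h$.

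We next remove the smoothing from the target. Let $\Sigma(\beta,M)$ consist of the densities bounded by $M$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder on $\mathbb R^q$, with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$. Put

$$
R_\beta=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+q}}
+\varepsilon^{\frac{k\beta}{\beta+k+kq/r}}
+\min\Big\{\varepsilon^{\frac\beta{\beta+1+q/r}},\;
\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+q+2}}+(\varepsilon\xi)^{\frac\beta{\beta+1+q/r+q/r'}}\Big\}.
$$

**Theorem 4.1.** *Let $\beta>0$ and consider laws satisfying A1–A4 with $p\in\Sigma(\beta,M)$. Suppose that $R_\beta$ is below a small constant.*

1. *There is an estimator, not depending on $\varepsilon,\xi,r,r'$, such that $\|\hat p-p\|_\infty\le CR_\beta$ with probability at least $1-1/n$. On this event its merge distortion is at most $CR_\beta$, and its Hausdorff error is at most $CSR_\beta$ for every $(S,a_0)$-stable level set of $p$ with $a_0>CR_\beta$.*
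2. *Let $M$ be large enough and $c_0\le1/(2q)$. Then no estimator has error of smaller order than $R_\beta$, in the sense of Theorem 3.3, for any of these three losses. The Hausdorff lower bound holds over $(1/2,1/16)$-stable level sets.*

The first term of $R_\beta$ is the rate for observed profiles [15]. It is attainable exactly when the plug-in term $\varepsilon^{\beta/(\beta+1+q/r)}$ is of no larger order. When bias correction helps, it can at best reach the rate of density estimation in dimension $q+2$.

Finally, an $L_r$ guarantee also suffices for the robust linkage method of [8, Theorem 3.2], which is analyzed there under a sup-norm bound. A labelled set of $N$ points is *$(\alpha,\nu)$-good* [2] if it has a subset $G$ of at least $(1-\nu)N$ points with the following property. For each $i\in G$, with cluster $C_i$, all but $\alpha N$ of its $|C_i\cap G|$ nearest neighbours in $G$ belong to $C_i$.

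**Proposition 4.2.** *Assume A1–A4, draw $N$ independent units, and fix $\gamma>0$. Let $\nu_\gamma$ be the fraction with $|\hat\mu(X_i)-\mu(X_i)|>\gamma$, and let $e_N=\sqrt{\log(2/\delta)/N}$. With probability at least $1-\delta$, we have $\nu_\gamma\le(\varepsilon/\gamma)^r+e_N$, and every $(\alpha,\nu)$-good labelling of the true profiles is*

$$
\big(\alpha+\nu_\gamma+C(\gamma+e_N),\;\nu+\nu_\gamma\big)\text{-good}
$$

*for the estimated profiles.*

Theorem 11 of [2] applies to $(\alpha,\nu)$-good data whose clusters all have more than $12(\alpha+\nu)N$ points. It uses a subsample of size $\Theta(b^{-1}\log(1/(b\delta)))$, where $b=\min(\alpha,\nu)$. With probability $1-\delta$, it returns a hierarchy with a pruning of error at most $\nu+\delta$.

Suppose that the cluster fractions exceed $12(\alpha+\nu)$ by a fixed margin, and take $\gamma$ to be a small constant. For small $\varepsilon$ and $e_N$, Proposition 4.2 then gives error $\nu+\delta+O(\varepsilon^r+e_N)$ with probability $1-2\delta$. This holds even if $\hat\mu$ is not uniformly consistent.

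## 5 Discussion

We have identified the cost of not observing the response profiles in density-based causal clustering, and constructed estimators that pay only this cost.

The results have some limits. Relative to [8], we assume bounded outcomes and treat only the sample-splitting version of their Assumption A1. For kernels without a Lipschitz gradient, a factor of at most $\sqrt{\log n}$ remains in one term when $h$ shrinks slowly. For those kernels, the full Hausdorff lower bound is proved only for $S\asymp h$, although the density and cluster tree bounds have no such restriction.

The lower bounds concern black-box nuisance estimates, so known structure in $\mu$ may permit faster rates. The rates in Theorems 3.2 and 4.1 also concern population clusters. Assigning an individual to a cluster still requires an accurate estimate of that individual's profile.

# Appendix

## A Proofs

### Proof of Proposition 3.1

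We use two observations. First, a bound $\mathcal E(\mathcal B)\lesssim m(\mathcal B)^\gamma$ for all packings, with $0<\gamma\le1$, implies $\Omega(\rho)\lesssim\rho^{r\gamma}$. Second, a packing lies in $\mathbb B(0,3)$, so $\sum_js_j^q\lesssim1$. Hölder's inequality then gives

$$
\sum_js_j^{q+b}\lesssim m(\mathcal B)^{b/r}\qquad(0<b\le r).
$$

**Parts 1 and 2.** A ball of radius $s\le1$ has $\mathcal E(B)\lesssim s^{q+1}$. If $\nabla K$ is Lipschitz, it has $\mathcal E(B)\lesssim s^{q+2}\le s^{q+k}$. This proves both upper bounds.

Since $K$ is not affine on the unit ball, the packing $\{\mathbb B(0,1)\}$ gives $\Omega(\rho)\gtrsim\rho^r$.

Next take a smooth partition of unity $(\theta_j)$ subordinate to a lattice of balls $B_j$ of radius $\rho$, obtained by rescaling a fixed partition. Each $\partial_1^2(u_1^2\theta_j)$ is orthogonal to affine functions. Summing over the balls that meet $\mathbb B(0,1)$,

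$$
2=\sum_j\int K\,\partial_1^2(u_1^2\theta_j)\lesssim\rho^{-2}\sum_j\mathcal E(B_j).
$$

These balls split into $O(1)$ packings, each with $m\lesssim\rho^r$. Hence $\Omega(\rho)\gtrsim\rho^2$.

**Part 3.** Given $e>0$, mollify to write $K=K_1+K_2$, with $K_1\in C_c^\infty$ and $\|\nabla K_2\|_{L_{r/(r-1)}(\mathbb R^q)}\le e$. The quantity $\mathcal E$ is subadditive in the kernel. By the Poincaré and Hölder inequalities, $K_2$ contributes at most

$$
C\sum_js_j\int_{B_j}|\nabla K_2|\lesssim e\,m(\mathcal B)^{1/r}.
$$

Thus $\Omega(\rho)\le Ce\rho+C_e\rho^k$, and $k>1$.

**Part 4.** Suppose that $m=m(\mathcal B)\le1$, and put $\tau=m^{1/(r+1)}$. Balls missing the unit sphere contribute $O(m^{k/r})=O(\tau^2)$. Balls meeting it with radius at most $\tau$ lie in a shell of volume $O(\tau)$, so they contribute $O(\tau^2)$. The remaining balls contribute $O(\tau^{1-r}m)=O(\tau^2)$. Thus $\mathcal E(\mathcal B)\lesssim m^{2/(r+1)}$. This also holds for $m>1$, because $\mathcal E(\mathcal B)\le\int K=1$.

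Conversely, if $|v|=1$, then $K(v+su)/s$ converges uniformly on the unit ball to a positive multiple of $(-v^\top u)_+$ as $s\to0$. This limit is not affine, so $\mathcal E(\mathbb B(v,s))\gtrsim s^{q+1}$ for small $s$. A packing of order $s^{1-q}$ such balls has $\mathcal E\gtrsim s^2$ and $m\lesssim s^{r+1}$. Take $s=c\rho^{r/(r+1)}$. ∎

### Proof of Theorem 3.2

The first lemma splits the error of the fitted planes into two parts. One depends only on the true profile, whose density is bounded. The other is controlled by the regression error.

**Lemma A.1.** *Let $r>1$ and $\lambda\ge1$. The functions $\ell_v=P_{v,s(v)}$ are well defined, vanish for $|v|\ge2$, and satisfy $|\ell_v(v)|+|\nabla\ell_v|\lesssim1$. There is a function $G\ge0$ with $\int G\lesssim\Psi(\lambda)$ such that, for all $u,v$,*

$$
|K(u)-\ell_v(u)|\lesssim G(u)+\min\{\lambda|u-v|^r,|u-v|\}.
$$

*The constants do not depend on $\lambda$.*

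*Proof.* The projection onto affine functions on $\mathbb B(v,s)$ has an integral kernel bounded by $Cs^{-q}$. Hence, for every affine $\ell$,

$$
\sup_{\mathbb B(v,s)}|P_{v,s}-\ell|\lesssim s^{-q}\int_{\mathbb B(v,s)}|K-\ell|.\tag{4}
$$

It follows that $\int_{\mathbb B(v,s)}|K-P_{v,s}|\lesssim\mathcal E(\mathbb B(v,s))$. Taking $\ell\equiv K(v)$ in (4) gives

$$
|P_{v,s}(v)-K(v)|\lesssim s,\qquad|\nabla P_{v,s}|\lesssim1.\tag{5}
$$

Since $\mathcal E\le1$, we have $s(v)<1$. The map $v\mapsto s(v)$ is measurable because $\mathcal E(\mathbb B(v,s))$ is continuous in $v$.

Let $s$ be dyadic, with $2s>s(v)$ and $|u-v|\le s$. Applying (4) on $\mathbb B(u,s)\subset\mathbb B(v,2s)$ gives

$$
\sup_{\mathbb B(u,s)}|P_{u,s}-P_{v,2s}|\lesssim\lambda s^r.\tag{6}
$$

The supremum of the modulus of an affine function grows by a factor $O(s/t)$ from $\mathbb B(v,t)$ to $\mathbb B(v,s)$. Telescoping (6) with $u=v$ therefore gives, for dyadic $s>s(v)$,

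$$
\sup_{\mathbb B(v,s)}|\ell_v-P_{v,s}|\lesssim\sum_{t\le s,\ t\text{ dyadic}}\lambda t^{r-1}s\lesssim\lambda s^r.\tag{7}
$$

The same convergent sum shows that the limit $P_{v,0}$ exists when $s(v)=0$. In that case $\ell_v(v)=K(v)$ by (5). The bounds on $\ell_v$ follow from (5). For $|v|\ge2$, the kernel vanishes on $\mathbb B(v,1)$, so $\ell_v=0$. Combining (6) and (7) gives

$$
|\ell_u(u)-\ell_v(u)|\lesssim\lambda\max\{|u-v|,s(u),s(v)\}^r.\tag{8}
$$

From the balls $\mathbb B(v,s(v))$ with $s(v)>0$, select a maximal disjoint family $B_j=\mathbb B(v_j,s_j)$ in order of decreasing radius. Every such ball then meets a selected ball that is at least as large. Define

$$
G=\sum_j\mathbf 1_{\mathbb B(v_j,4s_j)}\big(|K-\ell_{v_j}|+\lambda s_j^r\big).
$$

Since $4s_j>s(v_j)$, (7) and the definition of $s(v_j)$ give

$$
\int G\lesssim\lambda\sum_js_j^{q+r}\le\sum_j\{\mathcal E(B_j)-\lambda s_j^{q+r}\}\le\Psi(\lambda).
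$$

The last step holds because every finite subfamily is a packing.

Let $s^*(u)=\max\{s(v):|u-v|\le s(v)\}$, which is at least $s(u)$. We claim that

$$
|K(u)-\ell_u(u)|+\lambda s^*(u)^r\lesssim G(u).
$$

The left side is zero if $s^*(u)=0$. Otherwise some $j$ has $s_j\ge s^*(u)$ and $|u-v_j|<3s_j$, and the claim follows from (8) with $v=v_j$.

Now let $v$ be arbitrary and put $d=|u-v|$. Then $s(v)\le\max\{d,s^*(u)\}$. If $d\le s^*(u)$, the claim and (8) bound $|K(u)-\ell_v(u)|$ by $CG(u)$. If $d>s^*(u)$, they bound it by $C\{G(u)+\lambda d^r\}$. In the latter case $s(v)\le d$, so (5) also bounds it by $Cd$. ∎

**Lemma A.2.** *Suppose that $|y-\theta|\le\tau+b$ with $\tau,b\ge0$, and let $x'$ be $x$ clipped to $[y-\tau,y+\tau]$. Then $|x'-\theta|\le2\tau+b$ and $|x'-\theta|\le\max\{|x-\theta|,b\}$.*

*Proof.* The first bound is the triangle inequality. For the second, the interval contains a point within $b$ of $\theta$, and $x'$ lies between that point and $x$. ∎

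We now prove the theorem.

**Step 1: localization.** Fix $w$ and set

$$
U=\frac{\mu(X)-w}h,\qquad V=\frac{\hat\mu(X)-w}h,\qquad D=|U-V|,\qquad\mathbb Q=h^{-q}\mathbb P.
$$

Then $\mathbb Q\,g(U)\le M\int g$ for $g\ge0$, and $\mathbb QD^r\le\rho^r$. Let $I=\{|U|<2\}\cup\{|V|<2\}$. We have

$$
\mathbb Q(I)\le\mathbb Q(|U|<3)+\mathbb Q(D>1)\lesssim1.\tag{9}
$$

Put $\rho_1=\sup_w\mathbb Q(D\mathbf 1_I)$. Hölder's inequality, (9) and the boundedness of $\hat\pi-\pi$ give

$$
\begin{gathered}
\rho_1\lesssim\min\{\rho,h^{-q-1}\|\hat\mu-\mu\|_1\},\qquad
\mathbb Q(D^k\mathbf 1_I)\lesssim\rho^k,\\
\mathbb Q(D|\hat\pi-\pi|\mathbf 1_I)\lesssim\min\{\rho\zeta,\rho_1\}.
\end{gathered}\tag{10}
$$

A direct calculation gives $\mathbb E[\hat\varphi_a\mid X]-\mu_a=(\pi_a/\hat\pi_a-1)(\mu_a-\hat\mu_a)$. All our affine families have bounded slopes and vanish for $|v|\ge2$. The absolute bias of (3) is therefore at most

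$$
\mathbb Q\big(|K(U)-\ell_V(U)|\mathbf 1_I\big)+C\min\{\rho\zeta,\rho_1\}.\tag{11}
$$

**Step 2: the plug-in estimator.** Suppose that $|F_w(Z)|\lesssim\mathbf 1(|V|<1)$ and $|F_w-F_{w'}|\lesssim|w-w'|/h$. We claim that, with probability at least $1-\delta/2$,

$$
\sup_wh^{-q}|(\mathbb P_n-\mathbb P)F_w|\lesssim\sigma,\tag{12}
$$

where $\mathbb P_n$ is the empirical measure.

Only $w\in[-1,2]^q$ matter. Let $w_j$ be the nearest point of $h2^{-j}\mathbb Z^q$, and write $F_w=\sum_{j\ge0}(F_{w_j}-F_{w_{j-1}})$ with $F_{w_{-1}}=0$. There are $O((2^j/h)^q)$ increments at stage $j$. Each is $O(2^{-j})$ and, by (9), has second moment $O(4^{-j}h^q)$. Apply Bernstein's inequality with total failure probability $\delta2^{-j-2}$ at stage $j$. Since $\sigma\le1$, that stage contributes $O(2^{-j}(j+1)\sigma)$. Summing proves (12).

Taking $F_w=K(V)$ and using $|K(U)-K(V)|\lesssim D\mathbf 1_I$, we obtain

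$$
\|\hat p^{\rm pl}-p_h\|_\infty\lesssim\sigma+\rho_1.\tag{13}
$$

For $r=1$ this is the asserted bound, since $\Omega(\rho)\asymp\rho$.

**Step 3: smooth kernels.** If $\nabla K$ is Lipschitz, the tangent-plane remainder is $O(\min\{D^2,D\})$, and $\min\{D^2,D\}\le D^k$. Apply (12) to

$$
F_w=hK(V)+\nabla K(V)^\top(\hat\varphi-\hat\mu).
$$

Together with (10) and (11), this gives

$$
\|\hat p^{\rm os}-p_h\|_\infty\le C_1\sigma/h+C\min\{\rho^k+\rho\zeta,\rho_1\}.
$$

Lemma A.2 and (13) now yield

$$
\|\hat p-p_h\|_\infty\lesssim\min\{\sigma+\rho_1,\;\sigma/h+\rho^k+\rho\zeta\},\tag{14}
$$

which implies the asserted bound with $R$. Steps 1–3 do not use $K\ge0$, and here $C_1$ does not depend on $r$ or $r'$.

**Step 4: general kernels.** The affine terms in $\hat p_\lambda$ are $O(h^{-1}\mathbf 1(|V|<2))$. There are $O((n/h)^q\log n)$ relevant pairs of a lattice point and a value of $\lambda$. Also $\bar\sigma\lesssim1$, because $\log n\le nh^q+q\log(1/h)$. Bernstein's inequality and (9) therefore bound all deviations from the mean by $C\bar\sigma/h$, with probability $1-\delta/2$.

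Since $p_h$ is $O(1/h)$-Lipschitz, rounding $w$ costs $O(1/n)$. By (11) and Lemma A.1,

$$
\|\hat p_\lambda-p_h\|_\infty\le\tau_\lambda+b_\lambda,\qquad
b_\lambda=C\min\{\lambda\rho^r+\rho\zeta,\rho_1\}.
$$

The numbers $b_\lambda$ do not increase along the sequence of clippings. Repeated use of Lemma A.2, starting from (13), gives

$$
\|\hat p-p_h\|_\infty\lesssim\min\big\{\sigma+\rho_1,\;\min_\lambda(\tau_\lambda+b_\lambda)\big\}.
$$

If $\rho<1/n$, the first entry is $O(\sigma)$ and we are done. Otherwise let $\lambda_*=\Omega(\rho)/\rho^r\le n^r$. Every packing satisfies

$$
\mathcal E(\mathcal B)\le\Omega(\rho)\max\{1,m(\mathcal B)/\rho^r\}\le\Omega(\rho)+\lambda_*m(\mathcal B).
$$

So the smallest grid value $\lambda\ge\lambda_*$ has $\Psi(\lambda)\le\Omega(\rho)$. It also has $\lambda\rho^r\le\rho^r+2\Omega(\rho)\lesssim\Omega(\rho)$. Hence $\tau_\lambda+b_\lambda\lesssim\bar\sigma/h+\Omega(\rho)+\rho\zeta$, which proves the sup-norm bound.

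**Step 5: level sets.** Both $\{\hat p>t\}$ and $L_{h,t}$ contain $L_{h,t+\Delta}$ and are contained in $L_{h,t-\Delta}$. By stability, their Hausdorff distance is at most $S\Delta$. ∎

### Proof of Theorem 3.3

It suffices to prove the bounds for each of the four terms of $R$ separately.

**Step 1: latent models.** A *latent model* is a law of $(W,\Theta,\Pi)$, where $W,\Theta\in[1/4,3/4]^q$ and $\Pi$ is a probability vector with entries at least $1/(2q)$. It is *admissible* if $\Theta$ has density at most $M$ and

$$
\|\Theta-W\|_r\le\varepsilon,\qquad\|\Pi-(1/q,\dots,1/q)\|_{r'}\le\xi.
$$

Given the triple, draw $A\sim\Pi$ and $Y\sim\mathrm{Bernoulli}(\Theta_A)$. We call the law of $(W,A,Y)$ the *visible law*.

To realize such a model, let $X=(W,T)$ with $T$ uniform on $[0,1)$ and independent of $W$. Set $\hat\mu(X)=W$ and $\hat\pi_a=1/q$. Represent $(\Theta,\Pi)=\mathsf F(W,E)$, with $E$ uniform and independent of $W$. For an integer $b$ and $\omega=(\omega_0,\dots,\omega_{b-1})\in[0,1)^b$, define

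$$
(\mu,\pi)(X)=\mathsf F(W,E_\omega(T)),\qquad E_\omega(T)=(bT+\omega_{\lfloor bT\rfloor})\bmod1.
$$

Take Bernoulli potential outcomes that are independent of $A$ given $X$. For every $\omega$, the variable $E_\omega(T)$ is uniform. So the resulting law satisfies A1–A4, and $\mu(X)$ has exactly the law of $\Theta$.

Now draw $\omega$ uniformly. With probability at least $1-n^2/b$, the $T_i$ fall in distinct cells. On this event, the $E_\omega(T_i)$ are independent uniforms given the covariates. The law of the sample is thus within total variation $n^2/b$ of $n$ draws from the visible law, accompanied by independent uniforms. We take $b$ large.

By Le Cam's testing bound, it is now enough to find an admissible null and admissible alternatives with two properties:

- each alternative's target is at the required distance from the null target;
- the $n$-fold visible null law is within total variation $1/4$ of the average of the $n$-fold visible alternative laws.

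**Step 2: the null density.** Fix a smooth nonincreasing function $\Phi$ that equals $2$ for $y\le-1$, equals $1-y$ for $|y|\le1/2$, and vanishes for $y\ge1$. Let $o=(1/2,\dots,1/2)$ and $32\sqrt q\,h\le\Lambda\le1/16$. Put

$$
y(u)=\frac{|u-o|-1/8}\Lambda,\qquad p^0(u)=t\,\Phi(y(u)).
$$

The normalizing constant satisfies $1\le t\le C(q)$, and it will also be our level. We take $\Lambda=S/C_3$ and $S_0=32\sqrt q\,C_3$, where $C_3\ge8$ is fixed in Step 4.

Call $\{|y|\le1/4\}$ the *band*. For $z$ in the band, $t/2\le p^0\le2t$ on the cube $Q_z=z+h[-4,4]^q$. Each alternative density has the form

$$
p^1=p^0+f((\cdot-z)/h),
$$

where $f$ is supported in $[-4,4]^q$, has integral zero, and has small supremum norm. Its *amplitude* is

$$
\eta=\int Kf=p^1_h(z)-p^0_h(z).
$$

The centres $z$ lie on a level surface of $p^0_h$, specified in Step 4, which meets every ray from $o$ within the band. Since $q\ge2$, this surface contains $N\gtrsim1/h$ centres with disjoint cubes.

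**Step 3: five alternatives.** Fix $\chi\in C_c^\infty((-3,3)^q)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B(0,2)$. Let $\psi=\partial_1(u_1\chi)$, which equals one on the unit ball. Unless stated otherwise, $\Pi_a=1/q$, and the null is $\Theta=W\sim p^0$. Below, $c$ is a sufficiently small constant.

*(a) Amplitude $\eta=c\sigma$.* Take $f=\eta\psi$ and $\Theta=W\sim p^1$, at each of the $N$ centres. The visible likelihood ratios are $1+d_j$, where the $d_j$ have mean zero, disjoint supports and $\mathbb Ed_j^2\lesssim\eta^2h^q$. The chi-squared divergence of the $n$-fold mixture from the null is

$$
\frac1{N^2}\sum_j\{(1+\mathbb Ed_j^2)^n-1\}\le\frac{h^{-1/2}}N\lesssim h^{1/2}.\tag{15}
$$

For $h\le h_0$, the total variation is at most $1/4$.

*(b) Amplitude $\eta=c\min\{\rho,\sigma/h\}$.* Again take $f=\eta\psi$. On each segment crossing $Q_z$ parallel to the first axis, $p^0$ and $p^1$ have equal mass and are at least $t/4$. Their primitives along the segment differ by at most $3\eta h$.

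Increasing rearrangement on these segments defines a map $\Gamma$ that sends $p^0$ to $p^1$. It changes only the first coordinate, by $O(\eta h)$, and is the identity off $Q_z$.

Let $W\sim p^0$ and $\Theta=\Gamma(W)$. Then $\|\Theta-W\|_r\le C\eta h^{1+q/r}\le\varepsilon$. The Bernoulli means lie in $[1/4,3/4]$, so $\mathbb Ed_j^2\lesssim\eta^2h^{q+2}$ and (15) holds again. With $\eta=c\rho$, this model also shows that the worst-case plug-in bias is of order $\rho$.

*(c) Amplitude $\eta=c\rho\zeta$.* Use $f$ and $\Gamma$ as in (b). Divide the first side of $Q_z$ into equal intervals of length $l\asymp c_1\rho h$, where $c\ll c_1\ll1$. Draw $\Theta^0\sim p^0$. If $\Theta^0\in Q_z$, obtain $W$ by rounding its first coordinate to the midpoint of its interval. Otherwise let $W=\Theta^0$.

The alternative has $\Theta=\Gamma(\Theta^0)$ and uniform $\Pi$. The null has $\Theta=\Theta^0$ and, on $Q_z$,

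$$
\Pi_1=\frac1q+\frac{\mathbb E[\Gamma(\Theta^0)_1-\Theta^0_1\mid W]}{q\operatorname{Var}(\Theta^0_1\mid W)}\big(\Theta^0_1-\mathbb E[\Theta^0_1\mid W]\big),\qquad
\Pi_2=\frac2q-\Pi_1.
$$

All other propensities are $1/q$. In both models,

$$
\mathbb E[\Pi_a\mid W]=\frac1q,\qquad
\mathbb E[\Pi_1\Theta_1\mid W]=\frac1q\mathbb E[\Gamma(\Theta^0)_1\mid W],
$$

and $\Theta_a=W_a$ for $a\ge2$. The visible laws therefore coincide.

On $Q_z$ the conditional variance is of order $l^2$, so $|\Pi_1-1/q|\lesssim\eta h/l\lesssim(c/c_1)\zeta$. Also $|\Theta-W|\lesssim l+\eta h$ in both models. These differences vanish outside an event of probability $O(h^q)$, so both models are admissible.

*(d) Amplitude $\eta\asymp\rho^k$.* Let $\phi=u_1^2\chi$. Take $(\theta,s)=(c\rho^r,1)$ if $r\le2$, and $(\theta,s)=(c,c\rho)$ if $r>2$. Draw $W\sim p^0$. Given $W=z+hu$, with probability $\theta\phi(u)/p^0(W)$ set $\Theta=W\pm she_1$ with a fair sign. Otherwise set $\Theta=W$.

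Since $\mathbb E[\Theta\mid W]=W$, the visible law equals that of the null. Moreover, $\mathbb E|\Theta-W|^r\le C\theta s^rh^{q+r}\le\varepsilon^r$. The perturbation is

$$
f=\frac\theta2\{\phi(\cdot+se_1)+\phi(\cdot-se_1)-2\phi\},
$$

which equals $\eta=\theta s^2$ on the unit ball. By Proposition 3.1, constructions (a)–(d) cover all terms of $R$ when $\nabla K$ is Lipschitz.

*(e) Amplitude $\eta\gtrsim\Omega(\rho)$.* Choose a packing with $\theta\mathcal E(\mathcal B)\ge\Omega(\rho)/2$, where $\theta=\min\{1,\rho^r/m(\mathcal B)\}$. By $L_1$–$L_\infty$ duality, there are functions $f_j$ supported on $B_j$ and orthogonal to affine functions, with $|f_j|\le1$ and $\int Kf_j=\mathcal E(B_j)$.

Split $p^0$ into the subdensities $c\theta\mathbf 1_{z+hB_j}$ and a nonnegative remainder. On the remainder let $\Theta=W$. On piece $j$, let $W$ be the centre of $z+hB_j$. On that ball, give $\Theta$ the subdensity $c\theta$ under the null and $c\theta\{1+f_j((\cdot-z)/h)\}$ under the alternative.

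The two subdensities have the same mass and mean, so the visible laws coincide. In both models,

$$
\mathbb E|\Theta-W|^r\le Cc\theta h^{q+r}m(\mathcal B)\le\varepsilon^r.
$$

Here $f=c\theta\sum_jf_j$, so $\|f\|_\infty\le c$ and $\eta\ge c\Omega(\rho)/2$.

Since $\|p^1_h-p^0_h\|_\infty\ge\eta$ in every construction, part 1 follows.

**Step 4: stable and separated level sets.** Write $g_i=p^i_h$. We use $K\ge0$ and $h/\Lambda\le1/32$. In the region enclosed by the band, $g_0\ge(1+7/32)t$. Beyond the band, $g_0\le(1-7/32)t$. Within it, $g_0$ decreases along rays from $o$ at a rate between $t/(2\Lambda)$ and $t/\Lambda$. Also, $g_0$ is $O(1/\Lambda)$-Lipschitz everywhere. In particular,

$$
H(\{g_0>t-x\},\{g_0>t+x\})\le4\Lambda x\qquad(0<x\le1/8).\tag{16}
$$

*Case 1: $\|f\|_\infty\le c'h/\Lambda$ for a small constant $c'$.* Choose $z$ with $g_0(z)=t$. The difference $g_1-g_0$ is bounded by $1/16$, and its Lipschitz constant is at most $C\|f\|_\infty/h\le t/(4\Lambda)$. So, within the band, $g_1$ decreases along rays at a rate between $t/(4\Lambda)$ and $5t/(4\Lambda)$. Off the band, $|g_1-t|>1/8$. Hence $\{g_1>t\}$ is $(8\Lambda,1/16)$-stable.

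Move outward from $z$ by $\Lambda\eta/(2t)$ to a point $z'$. Then $g_1(z')>t$ and $g_0(z')\le t-\eta/4$. The two level sets are therefore at Hausdorff distance $\gtrsim\Lambda\eta$.

This case covers all five constructions when $S=S_0h$. For any fixed $C_2$, it also covers (a)–(d) when $\Lambda\eta\le C_2h$, after reducing $\eta$ by a constant factor. Indeed, those constructions have $\|f\|_\infty\lesssim\eta$.

*Case 2: constructions (a)–(d) with $\Lambda\eta>C_2h$.* Write $g_1=g_0+\eta F((\cdot-z)/h)$, where $F(0)=1$ and $F$ is supported in $[-5,5]^q$. The function $F$ is a fixed smooth function, except in (d) with $r>2$. There it is arbitrarily close in $C^1$ to a fixed smooth function when $c$ is small. By Sard's theorem, there are constants $v\in(1/4,3/4)$ and $\kappa\in(0,1/16)$ such that

$$
|\nabla F|\ge\kappa\quad\text{wherever }|F-v|\le2\kappa.
$$

Choose $z$ with $g_0(z)=t-v\eta$. Then $z\in\{g_1>t\}$, and its distance from $\{g_0>t\}$ is $\gtrsim\Lambda\eta$.

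It remains to check stability. Let $Q'=z+h[-6,6]^q$. If $C_2$ is large, then on $Q'$ we have $|g_0-g_0(z)|\le\kappa\eta/2$ and $|\nabla g_0|\le\kappa\eta/(2h)$. At any point of $Q'$ with $|g_1-t|\le\kappa\eta$, the value of $F$ is thus within $2\kappa$ of $v$. Such a point is interior to $Q'$ and satisfies

$$
|\nabla g_1|\ge\frac{\kappa\eta}{2h}\ge\frac1\Lambda.
$$

Let $x<\kappa\eta$, and take a point with $t-x<g_1\le t+x$. If it is in $Q'$, gradient ascent reaches $\{g_1>t+x\}$ within distance $O(\Lambda x)$. If it is outside $Q'$, moving inward along its ray does the same. That path avoids $Q'$, because $g_0<t-\kappa\eta$ on $Q'$.

For $\kappa\eta\le x<1/16$, use $\|g_1-g_0\|_\infty\le C\eta\le1/16$. Applying (16) at $x+C\eta\lesssim x$ again bounds the Hausdorff distance by $O(\Lambda x)$.

Thus $\{g_1>t\}$ is $(C_3\Lambda,1/16)$-stable, with $C_3$ depending only on $K$, $q$ and the fixed functions $\chi,\Phi$. In both cases the targets are $(S,1/16)$-stable and separated by $\gtrsim S\eta$. This proves part 2. ∎

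### Proof of Theorem 4.1

Put $T_0=\varepsilon^{\beta/(\beta+1+q/r)}$. Then $R_\beta$ is of the same order as the largest of

$$
\begin{aligned}
T_a&=(\log n/n)^{\frac\beta{2\beta+q}},&
T_b&=\min\big\{T_0,(\log n/n)^{\frac\beta{2\beta+q+2}}\big\},\\
T_c&=\min\big\{T_0,(\varepsilon\xi)^{\frac\beta{\beta+1+q/r+q/r'}}\big\},&
T_d&=\varepsilon^{\frac{k\beta}{\beta+k+kq/r}}.
\end{aligned}
$$

Replace the logarithm in $\sigma$ by $\log n$. The quantities $\sigma$, $\min\{\rho,\sigma/h\}$, $\rho\zeta$ and $\rho^k$ are then nonincreasing in $h$. They cross $h^\beta$ when $h^\beta$ equals $T_a$, $T_b$, $T_c$ and $T_d$, respectively.

**Upper bound.** Choose a smooth signed kernel supported in the unit ball, with enough vanishing moments that $\|p_h-p\|_\infty\le C_4h^\beta$. For each dyadic $h\in[1/n,1/2]$, let $\hat p^{(h)}$ be the smooth-kernel estimator with $\delta=n^{-2}$. Starting from zero, clip successively to $\hat p^{(h)}(w)\pm C_4h^\beta$, in order of increasing $h$.

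Let $h_*$ be the smallest dyadic number with $h_*^\beta\ge R_\beta$. Since $R_\beta$ is small, $h_*$ belongs to the grid, and $\sigma,\rho\le1$ for all grid values $h\ge h_*$. By (14), which holds for signed kernels, and a union bound,

$$
\|\hat p^{(h)}-p_h\|_\infty\lesssim h_*^\beta\quad\text{for all these }h,
$$

with probability at least $1-1/n$. By Lemma A.2, the clipping at $h_*$ makes the error $O(h_*^\beta)$, and later clippings preserve this bound. The other two losses follow as before.

**Lower bound.** Set $h^\beta=\max\{T_a,T_b,T_c,T_d\}$. Then $\rho\le1$, because $h^\beta\ge T_d$. If $T_a$ or $T_b$ is the maximum, then $\log(1/h)\gtrsim\log n$. The corresponding construction among (a)–(d) is therefore valid with amplitude $\eta$ equal to a small constant times $h^\beta$.

Take $S=1/2$, so that $p^0$ is a fixed smooth density. In each construction $f(0)=\eta$, and each derivative of $f$ is $O(\eta)$. Hence $p^0,p^1\in\Sigma(\beta,M)$ for large $M$, and $p^1(z)-p^0(z)=\eta$. This proves the sup-norm and merge distortion bounds.

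For the Hausdorff bound, apply Step 4 of the preceding proof with $g_i=p^i$ and $F=f/\eta$. The properties of $g_0$ used there still hold, and $g_1-g_0$ is $O(\eta/h)$-Lipschitz. ∎

### Proof of Proposition 4.2

Markov's and Hoeffding's inequalities give the bound on $\nu_\gamma$ with probability $1-\delta/2$.

The part of a sphere inside $[0,1]^q$ lies on the boundary of a convex subset of the cube, so its area is at most $2q$. An annulus of width $4\gamma$ therefore has probability at most $8qM\gamma$ under $p$. Annuli form a VC class. With probability $1-\delta/2$, every closed annulus of this width thus contains at most $C(\gamma+e_N)N$ true profiles.

Let $G$ witness the good-neighbourhood property. Obtain $G'$ by deleting the units whose error exceeds $\gamma$, so that $|G'|\ge(1-\nu-\nu_\gamma)N$. Fix $i\in G'$. Let $\mathcal N$ be its $|C_i\cap G|$ nearest neighbours in $G$ for the true profiles, and let $d$ be their largest distance from $i$. Let $\mathcal N'$ be its $|C_i\cap G'|$ nearest neighbours in $G'$ for the estimated profiles.

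The set $\mathcal N\cap G'$ has at least $|\mathcal N'|-\nu_\gamma N$ members, all within estimated distance $d+2\gamma$ of $i$. So all but $\nu_\gamma N$ members of $\mathcal N'$ are within that estimated distance, and hence within true distance $d+4\gamma$. Each of these members lies in $\mathcal N$ or in the closed annulus of radii $d$ and $d+4\gamma$ around $\mu(X_i)$. Consequently, at most $\{\alpha+\nu_\gamma+C(\gamma+e_N)\}N$ members of $\mathcal N'$ lie outside $C_i$. ∎
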